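\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}

\title{On the limits of the Randi\'{c} index and its variants:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The general Randi\'{c} index and the general sum-connectivity index summarize a network through the degrees of adjacent nodes. Yuan found their limits in an inhomogeneous Erd\H{o}s--R\'{e}nyi random graph whose edge probabilities are all of order $p_n$, assuming $np_n\log 2\geq\log n$. We give a one-page elementary proof of this theorem, which treats both indices and all real exponents at once and needs no truncation of the degrees. In the same model, for each fixed exponent, it shows that the mean relative error is $O(1/\sqrt{np_n})$ whenever $np_n\geq1$. This removes the logarithmic factors from Yuan's rates and confirms Yuan's conjecture that the limits remain valid when $np_n\to\infty$.
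\end{abstract}

\section{Introduction}

Large networks are usually compared through a few numerical summaries, known in chemistry as topological indices. Many of them are sums, over the edges, of a function of the two end degrees. The classical example is the Randi\'{c} index \cite{R75}. Its variants include the general Randi\'{c} index \cite{BE98} and the general sum-connectivity index \cite{ZT10}, each of which depends on a real exponent $\alpha$. To interpret an observed value of such an index, one needs to know its typical value in a random graph.

The simulations in \cite{MMRS20,MMRS21} indicate that the Randi\'{c} index and the harmonic index of an Erd\H{o}s--R\'{e}nyi graph with $n$ nodes and large average degree are close to $n/2$. Yuan \cite{Y23} obtained the limits of both general indices, with rates, when the edge probabilities are all of order $p_n$ and $np_n\log2\geq\log n$, and conjectured that $np_n\to\infty$ is enough. The proof expands the summands around the expected degrees, splits each remainder according to whether the degrees are typical, and estimates the atypical parts through Poisson-binomial point probabilities. This is done for two indices and two ranges of $\alpha$, in four separate arguments.

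Later, Eslava, Sigarreta and Siri-J\'{e}gousse \cite{ESS24} gave a shorter argument for the general Randi\'{c} index of the homogeneous graph, with either $p_n$ or $np_n$ constant. They use the second moment method, conditioning on one or two edges, and uniform integrability, and obtain convergence in probability without a rate. Asymptotic normality is studied in \cite{Y24} for degree-based indices of heterogeneous graphs, and in \cite{FRT25} for sums of integer powers of the degrees of homogeneous graphs.

In this paper we prove the whole theorem of \cite{Y23} by a single short argument, which also settles the conjecture. The obstacle is that a degree $d$ may be much smaller or much larger than its mean $\mu$, and then $d^\alpha$ is far from $\mu^\alpha$. However, an endpoint of an edge has $d\geq1$, and therefore
\begin{equation}\label{idea}
\frac{d}{\mu}+\frac{\mu}{d}=2+\frac{(d-\mu)^2}{d\mu}\leq 2+\left(\frac{d-\mu}{\sqrt{\mu}}\right)^2 .
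\end{equation}
Thus every power of $d/\mu$, positive or negative, is bounded by a polynomial in $(d-\mu)/\sqrt\mu$, however atypical $d$ is. This leads to a deterministic error bound with one term for each node, so the joint distribution of the degrees is never needed.

Section \ref{main} states the result and gives two examples. Section \ref{proof} contains the proof. For applications to real networks we refer to \cite[Section 3]{Y23}.

\medskip

Notations: We put $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. For random variables $X_n$ and positive numbers $a_n$, we write $X_n=O_P(a_n)$ if the sequence $X_n/a_n$ is tight.

\section{The indices and their limits}\label{main}

Let $n\geq2$, let $p_n\in[0,1]$, and let $f_{ij}=f_{ji}\in[0,1]$ for distinct $i,j\in[n]$. The inhomogeneous Erd\H{o}s--R\'{e}nyi random graph $\mathcal{G}(n,p_n,f)$ has node set $[n]$ and independent edge indicators $A_{ij}=A_{ji}$ $(i<j)$ with
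\[
\mathbb{P}(A_{ij}=1)=p_nf_{ij}.
\]
Write $\mathcal{E}$ for its edge set, $d_i=\sum_{j\neq i}A_{ij}$ for the degree of node $i$, and $f_i=\sum_{j\neq i}f_{ij}$. For real $\alpha$, the general Randi\'{c} index and the general sum-connectivity index are
\[
\mathcal{R}_\alpha=\sum_{\{i,j\}\in\mathcal{E}}(d_id_j)^\alpha,
\qquad
\chi_\alpha=\sum_{\{i,j\}\in\mathcal{E}}(d_i+d_j)^\alpha .
\]
The Randi\'{c} index is $\mathcal{R}_{-1/2}$ and the harmonic index is $\mathcal{H}=2\chi_{-1}$. Replacing the degrees and the edge indicators by their means gives the deterministic quantities
\[
\overline{\mathcal{R}}_\alpha=p_n^{2\alpha+1}\sum_{i<j}f_i^\alpha f_j^\alpha f_{ij},
\qquad
\overline{\chi}_\alpha=p_n^{\alpha+1}\sum_{i<j}(f_i+f_j)^\alpha f_{ij}.
\]

\begin{Theorem}\label{thm}
For every $\alpha\in\mathbb{R}$ and $\epsilon\in(0,1)$ there is a constant $C=C(\alpha,\epsilon)$ with the following property. If $n\geq 2$, $np_n\geq1$ and $\min_{i<j}f_{ij}\geq\epsilon$, then the indices of $\mathcal{G}(n,p_n,f)$ satisfy
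\begin{equation}\label{L1}
\mathbb{E}\left|\frac{\mathcal{R}_\alpha}{\overline{\mathcal{R}}_\alpha}-1\right|\leq\frac{C}{\sqrt{np_n}},
\qquad
\mathbb{E}\left|\frac{\chi_\alpha}{\overline{\chi}_\alpha}-1\right|\leq\frac{C}{\sqrt{np_n}}.
\end{equation}
In particular, under these assumptions and with $\alpha,\epsilon$ fixed,
\begin{equation}\label{OP}
\mathcal{R}_\alpha=\left[1+O_P\left(\frac1{\sqrt{np_n}}\right)\right]\overline{\mathcal{R}}_\alpha,
\qquad
\chi_\alpha=\left[1+O_P\left(\frac1{\sqrt{np_n}}\right)\right]\overline{\chi}_\alpha .
\end{equation}
\end{Theorem}

Theorem 2.1 of \cite{Y23} assumes $\min_{i<j}f_{ij}>\epsilon$ and $np_n\log2\geq\log n$. Its conclusion is (\ref{OP}) with the two error terms multiplied by $(\log(np_n))^{4(1-\alpha)_+}$ and $(\log(np_n))^{2(1-\alpha)_+}$, respectively. Its assumptions give $np_n\geq e$ for $n\geq7$, so these factors are at least one, and that theorem follows from Theorem \ref{thm}. For the same reason, its conclusion holds whenever $np_n\to\infty$, as conjectured in \cite[Section 3]{Y23}.

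We now revisit the two examples of \cite{Y23} in this wider range. The first is the Erd\H{o}s--R\'{e}nyi graph $\mathcal{G}(n,p_n)$, where $f_{ij}\equiv1$. Here $f_i=n-1$, and replacing $n-1$ by $n$ changes $\overline{\mathcal{R}}_\alpha$ and $\overline\chi_\alpha$ by factors $1+O(1/n)$. This gives the following.

\begin{Corollary}\label{cor}
Fix $\alpha\in\mathbb{R}$ and suppose that $np_n\to\infty$. Then in $\mathcal{G}(n,p_n)$,
\begin{align*}
\mathcal{R}_\alpha&=\frac n2(np_n)^{2\alpha+1}\left[1+O_P\left(\frac1{\sqrt{np_n}}\right)\right],\\
\chi_\alpha&=2^{\alpha-1}n(np_n)^{\alpha+1}\left[1+O_P\left(\frac1{\sqrt{np_n}}\right)\right].
\end{align*}
In particular, $2\mathcal{R}_{-1/2}/n$ and $2\mathcal{H}/n$ tend to $1$ in probability.
\end{Corollary}

The relative error need not vanish when $np_n$ is bounded. Indeed, if $np_n=\lambda$ is a positive constant, then \cite[Theorem 2.1]{ESS24} gives $2\mathcal{R}_1/n\to\lambda(1+\lambda)^2$ in probability, whereas $2\overline{\mathcal{R}}_1/n\to\lambda^3$.

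The second example is $f_{ij}=e^{-\kappa(i+j)/n}$ with a constant $\kappa>0$. Here $f_{ij}\geq e^{-2\kappa}$, and $f_i=(1+o(1))\,ne^{-\kappa i/n}\int_0^1e^{-\kappa x}dx$ uniformly in $i$. Hence, if $np_n\to\infty$, then in probability
\[
\frac2n\mathcal{R}_{-1/2}\longrightarrow
\frac{\big(\int_0^1e^{-\kappa x/2}dx\big)^2}{\int_0^1e^{-\kappa x}dx}
=\frac4\kappa\tanh\frac\kappa4 .
\]
So the Randi\'{c} index reflects the heterogeneity $\kappa$ in the same way however slowly the average degree grows.

\section{Proof of the main result}\label{proof}

As in \cite{Y23}, we compare the index with the linear statistic $L$ obtained by freezing the degrees at their means, and we control $L$ by its variance. The new part is step (b), where the difference is bounded node by node using (\ref{idea}). Step (c) is the standard moment generating function estimate behind Chernoff's inequality (see, e.g., \cite[Section 2.1]{JLR00}), which we derive in full.

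\medskip

\noindent{\bf Proof of Theorem \ref{thm}:}
Let $F(x,y)$ be either $(xy)^\alpha$ or $(x+y)^\alpha$, and let $I=\sum_{\{i,j\}\in\mathcal{E}}F(d_i,d_j)$ be the corresponding index. Fix a positive integer $k\geq2|\alpha|$. For $x,y,u,v>0$ and $r\geq1$,
\begin{equation}\label{scale}
\frac xu,\ \frac yv\in[r^{-1},r]
\quad\Longrightarrow\quad
\frac{F(x,y)}{F(u,v)}\in[r^{-k},r^k],
\end{equation}
because $xy/(uv)$ and $(x+y)/(u+v)$ both lie in $[r^{-2},r^2]$. Put $\lambda=np_n$, $c=\epsilon/2$ and $\mu_i=\mathbb{E}d_i=p_nf_i$. Then $\lambda\geq1$ and $c\lambda\leq\mu_i\leq\lambda$.

\medskip

\noindent{\it (a) The leading term.}
Let
\[
L=\sum_{i<j}A_{ij}F(\mu_i,\mu_j),\qquad W=\max_{i<j}F(\mu_i,\mu_j).
\]
The mean $\mathbb{E}L$ is exactly $\overline{\mathcal{R}}_\alpha$ or $\overline\chi_\alpha$. By (\ref{scale}) with $r=1/c$, each $F(\mu_i,\mu_j)$ is at least $c^kW$. The $A_{ij}$ are independent and $\sum_{i<j}\mathbb{E}A_{ij}=\frac12\sum_i\mu_i$, so
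\begin{equation}\label{lead}
\mathbb{E}L\geq\tfrac12c^{k+1}Wn\lambda,
\qquad
\mathbb{E}|L-\mathbb{E}L|\leq\sqrt{\operatorname{Var}L}\leq W\sqrt{n\lambda}.
\end{equation}

\noindent{\it (b) A deterministic bound on $I-L$.}
For each node with $d_i\geq1$, let $r_i=\max\{d_i/\mu_i,\ \mu_i/d_i\}$. If $\{i,j\}$ is an edge, then (\ref{scale}) with $r=\max\{r_i,r_j\}$, together with $1-r^{-k}\leq r^k-1$, gives
\[
|F(d_i,d_j)-F(\mu_i,\mu_j)|\leq W(r^k-1)\leq W\big[(r_i^k-1)+(r_j^k-1)\big].
\]
Node $i$ lies on $d_i$ edges, so summing over the edges yields
\begin{equation}\label{nodes}
|I-L|\leq W\sum_{i:\,d_i\geq1}d_i(r_i^k-1).
\end{equation}
Set $Z_i=(d_i-\mu_i)/\sqrt\lambda$. When $d_i\geq1$, we have
\[
r_i\leq\frac{d_i}{\mu_i}+\frac{\mu_i}{d_i}=2+\frac{(d_i-\mu_i)^2}{d_i\mu_i}\leq2+\frac{Z_i^2}{c},
\qquad
1-\frac1{r_i}=\frac{|d_i-\mu_i|}{\max\{d_i,\mu_i\}}\leq\frac{\sqrt\lambda\,|Z_i|}{d_i}.
\]
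Consequently,
\[
d_i(r_i^k-1)=d_i\Big(1-\frac1{r_i}\Big)(r_i+\dots+r_i^k)
\leq\sqrt\lambda\;k|Z_i|\Big(2+\frac{Z_i^2}{c}\Big)^k
\leq K\sqrt\lambda\,\cosh Z_i ,
\]
where $K=\sup_{z\in\mathbb{R}}k|z|(2+z^2/c)^k/\cosh z$ is finite and depends only on $k$ and $c$. By (\ref{nodes}), every realization of the graph satisfies
\begin{equation}\label{det}
|I-L|\leq KW\sqrt\lambda\sum_{i=1}^n\cosh Z_i .
\end{equation}

\noindent{\it (c) Taking expectations.}
Let $t=\pm1/\sqrt\lambda$. Since $|t|\leq1$, we have $e^t-1-t\leq t^2$, and hence
\[
\mathbb{E}e^{\pm Z_i}=e^{-t\mu_i}\prod_{j\neq i}\big(1+p_nf_{ij}(e^t-1)\big)
\leq e^{\mu_i(e^t-1-t)}\leq e^{\mu_i/\lambda}\leq e .
\]
Thus $\mathbb{E}\cosh Z_i\leq e$. Now (\ref{lead}) and (\ref{det}) give
\[
\mathbb{E}\left|\frac{I}{\mathbb{E}L}-1\right|
\leq\frac{eKWn\sqrt\lambda+W\sqrt{n\lambda}}{\frac12c^{k+1}Wn\lambda}
\leq\frac{2(eK+1)}{c^{k+1}}\cdot\frac1{\sqrt{np_n}} .
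\]
This is (\ref{L1}), and (\ref{OP}) follows by Markov's inequality. \qed

\medskip

The proof uses only that $F$ is positive, symmetric and satisfies (\ref{scale}). Under the assumptions of Theorem \ref{thm}, the last display therefore holds for every such $F$, with $\mathbb{E}L=p_n\sum_{i<j}f_{ij}F(p_nf_i,p_nf_j)$. Examples are the Sombor index, where $F=\sqrt{x^2+y^2}$ and $k=1$, and the geometric-arithmetic index, where $F=2\sqrt{xy}/(x+y)$ and $k=2$.

\end{document}
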